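# A Short Proof of the Central Limit Theorem for Independent Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In independent Sampling Importance Resampling, each final particle is selected from its own batch of weighted proposals. Lamberti, Petetin, Desbouvries and Septier showed that the resulting estimate obeys the same central limit theorem (CLT) as an average of exact draws from the target. Their proof combines a CLT and a moment inequality for importance sampling, a uniform integrability argument, and a CLT for triangular arrays. We give a proof which needs none of these. An algebraic identity for one normalized weight, followed by dominated convergence, reduces the theorem to the ordinary CLT. The proof works under a weaker moment condition, whose exponent cannot be lowered.

## I. Introduction

Let $p$ be a target probability density function (pdf) and $q$ an importance pdf, with $q(x)>0$ whenever $p(x)>0$. Let $w=p/q$, with $w=0$ where $q=0$, and let ${\rm E}_p$ and ${\rm E}_q$ denote integration against $p$ and $q$. Given a real measurable function $f$, the quantity to be estimated is

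$$\Theta={\rm E}_p(f)=\int f(x)p(x)\,{\rm d}x .$$

Importance Sampling (IS) [1] estimates $\Theta$ by a weighted average of $N$ draws from $q$. Sampling Importance Resampling (SIR) [2] goes on to select $M_N$ particles among these draws. The selected particles are dependent, since they come from one batch. Lamberti *et al.* [3] proposed to draw a new batch for each selection. Their main theorem [3, Theorem 1] states that if $M_N\to\infty$ and $N/M_N\to\alpha>0$, the resulting estimate is asymptotically normal with variance ${\rm var}_p(f)$.

The proof in [3] splits the error into a bias and a centered sum. The bias is handled by the CLT for IS [1], a moment inequality for the IS estimate [4, Theorem 9.1.10], and uniform integrability [5, Theorem 25.12]. The centered sum is handled by checking the three hypotheses of a CLT for triangular arrays [4, Theorem 9.5.13], which calls for further convergence results on moments. We know of no other proof of the theorem.

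Later work on the bias of IS can shorten the first half of that argument in special cases. Agapiou *et al.* [6, Theorem 2.1] treat bounded $f$ when ${\rm E}_q(w^2)<\infty$. The results for unbounded $f$ in [6, Theorem 2.3] and [7, Theorem 2.1] require additional moments, including an inverse moment of $w$ in the latter. These results have proofs of their own, and they leave the centered sum to be dealt with.

In this paper we do not split the error. We compare the characteristic function of one resampled particle with that of one exact draw. Only bounded functions of the particle then appear, so no moment of the IS or SIR estimates has to be controlled.

The comparison uses a denominator from which one weight is left out. Such denominators were used for SIR by Skare *et al.* [8]. To our recollection, the proof of [7, Theorem 2.1] also subtracts a zero-mean term built on one. Our variant replaces the omitted weight by its mean $1$. The denominator then stays away from zero, so neither truncation nor an inverse moment assumption is needed. The inverse moment of a binomial variable that we compute is classical [9], and so is the comparison of powers of characteristic functions [5, §27].

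Section II describes the mechanism, states the results and discusses their assumptions. Section III concludes, and the Appendix contains the proofs.

## II. Independent resampling compared with exact sampling

We first recall the mechanism (section II-A). We then study one resampled particle (section II-B) and deduce the CLT (section II-C). Section II-D, which is not needed for the CLT, examines the moment condition.

### A. The sampling mechanism

One particle $\overline X$ is produced in three steps.

- **S.** Draw $\tilde X^1,\dots,\tilde X^N$ independently from $q$.
- **W.** Set $w_j=w(\tilde X^j)$ and $W_j=w_j/(w_1+\dots+w_N)$.
- **R.** Set $\overline X=\tilde X^j$ with probability $W_j$.

From $M_N$ independent copies $\overline X^1,\dots,\overline X^{M_N}$ of $\overline X$, one forms the independent SIR estimate

$$\widehat\Theta^{\rm I\text{-}SIR}_{M_N}=\frac1{M_N}\sum_{l=1}^{M_N}f(\overline X^l).$$

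If all the weights of a batch vanish, we take $W_j=1/N$. This convention does not affect the CLT: it is invoked with probability at most $M_N\Pr(w_1=0)^N$, which tends to $0$ when $M_N=O(N)$.

### B. Properties of one resampled particle

Set

$$v=\max(1,w),\qquad \beta=\Pr(w_1\ge1),\qquad C=2/\beta^2 .$$

We have $\beta>0$ because ${\rm E}_q(w)=1$. The following bound needs no moment assumption.

**Proposition 1.** *Let $\psi$ be a bounded, measurable, complex-valued function with ${\rm E}_p(\psi)=0$. For every $N\ge1$,*

$$\big|{\rm E}(\psi(\overline X))\big|\le C\,{\rm E}_q\big(|\psi|\,v\,\min(1,v/N)\big).\tag{1}$$

The useful feature of (1) is that $|\psi|$ stays inside the integral. We will apply it to functions which tend to zero pointwise, but not uniformly if $f$ is unbounded. A bound in terms of $\sup|\psi|$, such as [6, Theorem 2.1], would not suffice for that purpose.

### C. Asymptotic properties of the estimate

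**Theorem 1.** *Assume that $\sigma^2={\rm var}_p(f)$ is finite and that*

$${\rm E}_p\big(\sqrt w\,|f-\Theta|\big)<\infty.\tag{2}$$

*If $N\to\infty$, $M_N\to\infty$ and $M_N/N$ is bounded, then*

$$\sqrt{M_N}\,\big(\widehat\Theta^{\rm I\text{-}SIR}_{M_N}-\Theta\big)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma^2).\tag{3}$$

Let us check that this contains [3, Theorem 1]. First, if $N/M_N\to\alpha\in(0,\infty]$, then $M_N/N$ is bounded. The monotonicity of $M_N$ assumed in [3] is not needed.

Next, the statement in [3] leaves its integrability conditions implicit. Its conclusion requires $\sigma^2<\infty$, and its proof invokes the CLT for IS with the finite variance

$$\sigma^2_{\rm IS}={\rm E}_q\big(w^2(f-\Theta)^2\big)={\rm E}_p\big(w\,(f-\Theta)^2\big).$$

By the Cauchy–Schwarz inequality, the left side of (2) is at most $\sigma_{\rm IS}$. So (2) holds in the setting of [3]. The moment conditions on the IS estimate which are also used there can be dropped.

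The left side of (2) is also at most $\sigma\,({\rm E}_q(w^2))^{1/2}$. Hence, when the weights have finite variance, (3) holds for every $f$ with finite variance under $p$, even if $\sigma_{\rm IS}=\infty$.

### D. Weakening the moment condition?

The limit in (3) does not involve $q$, so one may ask whether a condition linking $q$ to $p$ is needed at all. It is, and the square root in (2) cannot be replaced by a smaller power.

**Proposition 2.** *On $(0,1)$, let $q(x)=1$, $p(x)=\frac13x^{-2/3}$ and $f=\mathbf 1_{\{w\le1\}}$. Then ${\rm E}_p(w^\gamma|f-\Theta|)<\infty$ for all $0\le\gamma<1/2$, but (3) fails for $M_N=N$.*

## III. Conclusion

Replacing one weight by its mean in the normalizing sum makes that sum independent of the corresponding particle. The error caused by this replacement is explicit, and dominated convergence shows that it is negligible in the characteristic function of the independent SIR estimate. The CLT of [3] thus follows from the CLT for exact samples, without the asymptotic theory of IS.

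## Appendix

### Proof of Proposition 1

Let $D=1+w_2+\dots+w_N$, which is independent of $\tilde X^1$. Write $\psi_1=\psi(\tilde X^1)$ and $v_1=v(\tilde X^1)$. The relation $W_1(w_1+D-1)=w_1$ holds even when all the weights vanish, and it can be rewritten as

$$D\,W_1=w_1+(1-w_1)W_1.\tag{4}$$

By independence, ${\rm E}(w_1\psi_1/D)={\rm E}_p(\psi)\,{\rm E}(D^{-1})=0$. The symmetry of the $N$ proposals and (4) therefore give

$${\rm E}(\psi(\overline X))=N\,{\rm E}(W_1\psi_1)=N\,{\rm E}\Big(\frac{(1-w_1)\,W_1\,\psi_1}{D}\Big).\tag{5}$$

The right side of (4) is a convex combination of $w_1$ and $1$, so $W_1\le\min(1,v_1/D)$. Moreover $|1-w_1|\le v_1$. Integrating first over $D$ in (5), we obtain

$$\big|{\rm E}(\psi(\overline X))\big|\le N\,{\rm E}_q\Big(|\psi|\,v\,\min\big({\rm E}(D^{-1}),\,v\,{\rm E}(D^{-2})\big)\Big).\tag{6}$$

Now $D\ge1+B$, where $B=\#\{j\ge2:w_j\ge1\}$ is binomial with parameters $N-1$ and $\beta$. Hence

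$${\rm E}(D^{-2})\le{\rm E}\Big(\frac{2}{(B+1)(B+2)}\Big)=\frac{C}{N(N+1)}\sum_{k=0}^{N-1}\binom{N+1}{k+2}\beta^{k+2}(1-\beta)^{N-1-k}\le\frac C{N^2},$$

since the sum is a binomial probability. It follows that ${\rm E}(D^{-1})\le\sqrt C/N\le C/N$. Inserting these two bounds in (6) gives (1). ∎

### Proof of Theorem 1

Write $g=f-\Theta$ and $M=M_N$, and choose $K\ge1$ such that $M\le KN$ for all $N$. Fix $t\in\mathbb R$ and set

$$a_N={\rm E}\big(e^{{\rm i}tg(\overline X)/\sqrt M}\big),\qquad b_N={\rm E}_p\big(e^{{\rm i}tg/\sqrt M}\big),\qquad \psi_N=e^{{\rm i}tg/\sqrt M}-b_N .$$

The characteristic function at $t$ of the left side of (3) is $a_N^M$. Under $p$, $g$ is centered with variance $\sigma^2$, so the ordinary CLT gives $b_N^M\to e^{-t^2\sigma^2/2}$. By Lévy's continuity theorem, it suffices to show that $a_N^M-b_N^M\to0$.

Since $|a_N|,|b_N|\le1$ and ${\rm E}_p(\psi_N)=0$, Proposition 1 yields

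$$|a_N^M-b_N^M|\le M\,|a_N-b_N|=M\,\big|{\rm E}(\psi_N(\overline X))\big|\le CK\,{\rm E}_q\big(|\psi_N|\,v\,\min(M,v)\big).\tag{7}$$

We have $|\psi_N|\le2$. From $|e^{{\rm i}u}-1|\le|u|$, $|e^{{\rm i}u}-1-{\rm i}u|\le u^2/2$ and ${\rm E}_p(g)=0$, we also have

$$|\psi_N|\le\frac{|tg|}{\sqrt M}+\frac{t^2\sigma^2}{2M}.\tag{8}$$

The last integrand in (7) is at most $|\psi_N|v^2$, so it tends to $0$ pointwise. Where $w\le1$, it is at most $2$. Where $w>1$, we use (8), with $\min(M,w)\le\sqrt{Mw}$ for the first term and $\min(M,w)\le M$ for the second. The integrand is thus bounded everywhere by

$$2+|tg|\,w^{3/2}+\tfrac12t^2\sigma^2\,w .$$

This function does not depend on $N$, and it is $q$-integrable by (2). By dominated convergence, the right side of (7) tends to $0$. ∎

### Proof of Proposition 2

Here $w=p$, and direct integration gives ${\rm E}_p(\mathbf 1_{\{w>s\}})=(3s)^{-1/2}$ for $s\ge1$. Thus ${\rm E}_p(w^\gamma)<\infty$ for $0\le\gamma<1/2$, and $\Theta=1-3^{-1/2}\in(0,1)$.

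Apply (5) to $\psi=f-\Theta$. Since $(1-w)\psi\ge0$, the last integrand in (5) is nonnegative. On the event $\{w_1>2N,\ D\le2N\}$ we have

$$(1-w_1)\psi_1\ge\Theta w_1/2,\qquad W_1\ge1/2,\qquad N/D\ge1/2 .$$

As ${\rm E}(D)=N$, Markov's inequality gives $\Pr(D\le2N)\ge1/2$. By independence,

$${\rm E}(f(\overline X))-\Theta\ge\frac\Theta{16}\,{\rm E}_q\big(w\,\mathbf 1_{\{w>2N\}}\big)=\frac{\Theta}{16\sqrt{6N}} .$$

So $Z_N=\sqrt N(\widehat\Theta^{\rm I\text{-}SIR}_N-\Theta)$ has mean at least $\Theta/(16\sqrt6)$ and variance at most $1/4$. If (3) held, tightness and Chebyshev's inequality would force the means to be bounded. Then $(Z_N)$ would be bounded in $L^2$, hence uniformly integrable, and (3) would give ${\rm E}(Z_N)\to0$. This is a contradiction. ∎
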